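# Radial Operator-valued Kernels with Reproducing Kernel Krein Spaces on Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with an indefinite kernel in a reproducing kernel Krein space (RKKS) presupposes that the kernel is a difference of two non-negative kernels. We determine when this holds for radial operator-valued kernels on functional inputs. Let the inputs be Gaussian, with a spectrum that decays at most polynomially in a sense made precise below, and let $\tau_k$ be the variance left after $k$ principal components. For a scalar profile $\varphi$, the kernel $\varphi(\eta\|x-x'\|^2)$ has an RKKS on a set of full probability for every $\eta>0$ if and only if
$$\sum_k\frac{(\rho\tau_k)^k}{k!}\max_{\rho\tau_k\le t\le T}|\varphi^{(k)}(t)|<\infty\qquad\text{for all }\rho,T>0.$$
In general, the same series locates the critical value of $\eta$ up to a constant factor. No regularity or invariance is required of the decomposition. We deduce sharp Gevrey thresholds for power-law spectra. We also show that a compactly supported radial kernel with an RKKS exists exactly when the covariance operator has finite von Neumann entropy.

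## 1 Introduction

We study kernels for functional regression, in which both the input space $\mathcal X$ and the output space $\mathcal Y$ consist of functions. Saha and Balamurugan (2020) extended the operator-valued framework of Kadri et al. (2016) to indefinite kernels. Their learning problem, representer theorem and generalization bound are all stated in a function-valued RKKS. Such a space exists precisely when the kernel is a difference of two non-negative kernels.

This condition is hard to verify unless the kernel is given as a difference. Liu et al. (2021a,b) and Da Costa et al. (2023) single out its verification as a basic open problem in learning with indefinite kernels. The issue arises in the experiments of Saha and Balamurugan. On both of their real data sets, the lowest test error comes from the Epanechnikov input kernel $\max(0,1-\eta\|x-x'\|^2)$ on $L^2$, for which no decomposition is given.

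The available tests rely on harmonic analysis on locally compact groups, which does not apply to a space of curves. Moreover, random curves occupy a very small part of $L^2$, and learning needs a decomposition only on that part. We therefore ask which radial kernels have an RKKS on a set that carries the input distribution.

**Contributions:** We answer this question for Gaussian inputs under one spectral assumption, which covers Brownian motion and Matérn processes. Theorem 3.1 gives a condition on the derivatives of the profile that is both necessary and sufficient, up to a constant rescaling of the kernel. It characterizes exactly the profiles that have an RKKS at some scale, those that have one at every scale, and those that have one on a Besov space $B^s_{2,\infty}$. Theorem 4.1 gives an entropy criterion for the existence of compactly supported kernels, and Theorem 4.2 gives the smoothness threshold for power-law spectra.

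**Paper organization:** Section 2 fixes the setting and Section 3 states the characterization. Sections 4 and 5 give its consequences for kernel design and for generalization bounds. Earlier work is discussed in Section 6, examples are given in Section 7, and Section 8 concludes. The proofs are in Appendices A–D.

## 2 Radial Operator-valued Kernels and Function-valued RKKS

Let $\mathcal X,\mathcal Y$ be real separable Hilbert spaces and let $S\subset\mathcal X$. A kernel $K:S\times S\to\mathcal L(\mathcal Y)$ is *Hermitian* if $K(x,x')=K(x',x)^*$. It is *non-negative* if in addition $\sum_{i,j}\langle K(x_i,x_j)y_j,y_i\rangle\ge0$ for all finite families. It is *generalized* if $K=K_+-K_-$ with $K_\pm$ non-negative.

**Theorem 2.1** (Schwartz, 1964; Constantinescu and Gheondea, 1997; see also Saha and Balamurugan, 2020). A Hermitian kernel on $S$ is the reproducing kernel of a Krein space of $\mathcal Y$-valued functions on $S$ if and only if it is generalized.

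In this case we say that $K$ *has an RKKS on $S$*. The kernels $K_\pm$ may be unbounded, non-measurable and non-radial.

**Definition 2.1. Radial Kernel.** A *profile* is a weakly continuous map $\Phi$ from $[0,\infty)$ to the self-adjoint operators in $\mathcal L(\mathcal Y)$. Its kernel at scale $\eta>0$ is
$$K^\eta(x,x')=\Phi(\eta\|x-x'\|^2).$$
We write $K=K^1$, and we denote scalar profiles by $\varphi$.

Let $\mu$ be a Gaussian measure on $\mathcal X$. Since radial kernels are translation invariant, we take $\mu$ to be centered. Its covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and we use the eigenvectors as an orthonormal basis of $\mathcal X$. Let $Q_k$ be the projection onto the coordinates $j>k$, and put
$$\tau_k=\mathbb E\|Q_kx\|^2=\sum_{j>k}\lambda_j .$$
A kernel *has an RKKS almost surely* if it has one on a Borel set of $\mu$-measure one.

**Assumption 2.2.** There is $A\ge1$ such that $k\lambda_k\le A\tau_k$ for all $k\ge1$.

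The assumption holds when $\lambda_j\asymp j^{-\beta}$ with $\beta>1$. It also holds when $\lambda_j\asymp j^{-1}\log^{-b}(j+1)$ with $b>1$. It implies
$$\tau_k\le\Big(1+\frac A{k+1}\Big)\tau_{k+1},\qquad \tau_j\le(k/j)^A\tau_k\quad(1\le j\le k).\tag{1}$$

## 3 Characterization of Radial Kernels with an RKKS

Our criterion examines the $k$-th derivative of the profile from a node $t_k$ onwards, where the nodes decrease to zero. We name it after the Abel–Gontcharoff series, which also takes successive derivatives at moving nodes (Gontcharoff, 1930).

**Definition 3.1. Gontcharoff Condition.** Let $\rho>0$ and $t_k=\rho\tau_k$. A profile satisfies $(G_\rho)$ if it is infinitely differentiable in norm on $(0,\infty)$ and, for every $T<\infty$, there are positive operators $D_k$ such that
$$-D_k\le\frac{t_k^k}{k!}\,\Phi^{(k)}(t)\le D_k\quad(k\ge1,\ t_k\le t\le T),\qquad \sup_n\Big\|\sum_{k\le n}D_k\Big\|<\infty.\tag{2}$$

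If $\Phi$ is a scalar profile times a nonzero operator, (2) says that the series in the abstract converges.

For example, take $\varphi(t)=e^{-\sigma t}$. The $k$-th term of the series is at most the probability that a Poisson process of rate $\sigma$ has exactly $k$ points in $[0,t_k]$. These events are disjoint because $t_k$ decreases, so the sum is at most one.

**Theorem 3.1 (Characterization).** Under Assumption 2.2 there is $c>0$, depending only on $A$, such that the following hold for every profile.

1. If $(G_\rho)$ holds, then $K^\eta$ has an RKKS almost surely for every $\eta\le c\rho$.
2. If $K^\eta$ has an RKKS almost surely, then $(G_\rho)$ holds for every $\rho\le c\eta$.

Part 1 is proved in Appendix B by writing the kernel as a superposition of Gaussians with complex widths. Part 2 is proved in Appendix C by expanding the kernel on an infinite product of spheres of growing dimension.

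Let $\eta_*$ be the supremum of the scales at which an RKKS exists almost surely. Let $\rho_*$ be the supremum of the $\rho$ for which $(G_\rho)$ holds. We take $\sup\emptyset=0$. Finally, let
$$\mathcal X_\tau=\{x:\|Q_kx\|^2=O(\tau_k)\}.$$

**Corollary 3.1.1.** Under Assumption 2.2, an RKKS exists almost surely at every scale $\eta<\eta_*$, and $c\rho_*\le\eta_*\le\rho_*/c$. In particular, some scale works if and only if some $(G_\rho)$ holds. Moreover, the following are equivalent:

1. $K^\eta$ has an RKKS almost surely for every $\eta>0$;
2. $K$ has an RKKS on $\mathcal X_\tau$;
3. $(G_\rho)$ holds for every $\rho>0$.

For the trigonometric basis and $\lambda_j=j^{-2s-1}$, the space $\mathcal X_\tau$ is the periodic Besov space $B^s_{2,\infty}$. The corollary therefore describes all continuous radial kernels in the $L^2$ distance that have an RKKS on that space.

## 4 Compact Support and Smoothness Thresholds

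A continuous positive definite radial kernel on an infinite-dimensional Hilbert space is a mixture of Gaussians (Schoenberg, 1938), so it cannot have compact support unless it vanishes. Whether indefiniteness removes this obstruction depends on the data.

**Theorem 4.1.** Let Assumption 2.2 hold.

1. If $\sum_j\lambda_j\log(1/\lambda_j)<\infty$, then some nonzero compactly supported profile has an RKKS almost surely at every scale.
2. If the sum is infinite, then no nonzero compactly supported profile has an RKKS almost surely at any scale.

For power-law spectra and profiles that are regular at the origin, the criterion becomes a Gevrey condition.

**Theorem 4.2.** Let $\lambda_j\asymp j^{-\beta}$ with $\beta>1$, and let $\varphi$ agree near $0$ with a convergent power series. Let $H_*\in[0,\infty]$ be the infimum of the $H$ for which $\varphi$ is smooth and
$$\sup_k\ \max_{0\le t\le T}\frac{|\varphi^{(k)}(t)|}{H^k\,k!^{\beta}}<\infty\qquad\text{for every }T.\tag{3}$$
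Then $\eta_*\asymp1/H_*$, with constants depending only on the spectrum.

## 5 Bounds on Generalization Error

The generalization bound of Saha and Balamurugan (2020) assumes that
$$\operatorname{Tr}(K_++K_-)(x,x)\le\kappa\tag{4}$$
on the input set. Consider kernels with their separable structure, $K=\varphi(\|x-x'\|^2)L$, where $L\ne0$ is self-adjoint and of trace class. Put
$$B_M=\{x:\|Q_kx\|^2\le M\tau_k\text{ for all }k\ge0\}.$$

**Corollary 5.1.** Under Assumption 2.2, $K$ has a decomposition satisfying (4) on every $B_M$, with $\kappa$ depending on $M$, if and only if $\varphi$ satisfies $(G_\rho)$ for every $\rho$.

Suppose that the $n$ training inputs are drawn from $B_M$ and that the loss is $\sigma$-Lipschitz. Symmetrization and the vector contraction inequality of Maurer (2016) then give
$$\mathbb E\sup_F\big(R(F)-R_n(F)\big)\le2\sqrt2\,\sigma\sqrt{\kappa/n}.$$
Here $R$ and $R_n$ are the true and empirical risks, and $F$ ranges over the unit ball of the Hilbert space with kernel $K_++K_-$. The corollary identifies the profiles to which this known bound applies. It does not assert that the stabilizer of the empirical loss lies in that ball.

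## 6 Related Work

Schoenberg (1938, 1942) characterized the positive definite radial kernels on Hilbert space and on spheres. Schwartz (1964) and Constantinescu and Gheondea (1997) gave abstract conditions for the existence of an RKKS, and Alpay (1991) proved existence for jointly analytic matrix-valued kernels near the origin. Ong et al. (2004) introduced these spaces into machine learning.

The closest results are those of Liu et al. (2021a) and Da Costa et al. (2023). The former identify differences of stationary positive definite kernels on $\mathbb R^d$ with Fourier transforms of finite signed measures. The latter treat invariant kernels on homogeneous spaces of locally compact groups and give sufficient smoothness conditions. Neither covers infinite-dimensional inputs. We know of no earlier criterion in terms of the covariance spectrum of the inputs.

Several of our tools are classical. The norm in Appendix A is the Schur multiplier norm (Pisier, 2001). Assembling a kernel from countably many bounded pieces is the idea behind local Schur multipliers (Shulman et al., 2011). Deriving a functional calculus from the growth of exponentials is standard in Banach algebras. Schoenberg (1938) already observed that high dimension forces positive definite radial kernels to be smooth. Our main task is to obtain estimates that can be summed over all scales and that match in both directions.

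## 7 Examples

Table 1 applies Theorem 4.2 to Brownian inputs, for which $\beta=2$. Here $\varphi_a(t)=\exp(-(1-t)^{-a})$ for $t<1$, and $\varphi_a(t)=0$ otherwise. Its derivative bounds are checked in Appendix D.

| Profile | Scales with an RKKS almost surely |
|---|---|
| Difference of Gaussians, $\tanh(1-t)$, $\cos t$ | all |
| $\varphi_a$ with $a>1$ | all |
| $\varphi_1$ | those up to a critical scale $0<\eta_*<\infty$ |
| $\varphi_a$ with $0<a<1$ | none |
| Epanechnikov, $\max(0,1-t)$ | none |

Table 1: Radial kernels on Brownian inputs. The endpoint $\eta=\eta_*$ is not decided.

The proof that smoothness is necessary does not use Assumption 2.2. Thus, for every Gaussian law of infinite rank, the Epanechnikov kernel has no RKKS on any set of full measure. For Brownian inputs, $\varphi_2$ has the same support and has an RKKS at every scale.

## 8 Conclusion

We have characterized the radial operator-valued kernels that have an RKKS on Gaussian functional data, by a condition that weighs the derivatives of the profile against the principal component residuals. The exact constant in the critical scale remains open. So does the criterion for spectra outside Assumption 2.2, such as exponentially decaying ones.

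## References

- Alpay, D. (1991). Some remarks on reproducing kernel Krein spaces. *Rocky Mountain J. Math.* 21.
- Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere.* Springer.
- Constantinescu, T. and Gheondea, A. (1997). Representations of Hermitian kernels by means of Krein spaces. *Publ. RIMS* 33.
- Da Costa, N., Mostajeran, C., Ortega, J.-P. and Said, S. (2023). Geometric learning with positively decomposable kernels. arXiv:2310.13821.
- Gontcharoff, W. (1930). Recherches sur les dérivées successives des fonctions analytiques. *Ann. Sci. École Norm. Sup.* 47.
- Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer.
- Kadri, H., Duflos, E., Preux, P., Canu, S., Rakotomamonjy, A. and Audiffren, J. (2016). Operator-valued kernels for learning from functional response data. *JMLR* 17.
- Liu, F., Huang, X., Chen, Y. and Suykens, J. (2021a). Fast learning in reproducing kernel Krein spaces via signed measures. arXiv:2006.00247.
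- Liu, F., Shi, L., Huang, X., Yang, J. and Suykens, J. (2021b). Analysis of regularized least squares in reproducing kernel Krein spaces. arXiv:2006.01073.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT.*
- Ong, C. S., Mary, X., Canu, S. and Smola, A. (2004). Learning with non-positive kernels. *ICML.*
- Pisier, G. (2001). *Similarity Problems and Completely Bounded Maps.* Springer.
- Saha, A. and Balamurugan, P. (2020). Learning with operator-valued kernels in reproducing kernel Krein spaces. *NeurIPS.*
- Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.
- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Math. J.* 9.
- Schwartz, L. (1964). Sous-espaces hilbertiens d'espaces vectoriels topologiques et noyaux associés. *J. Analyse Math.* 13.
- Shulman, V., Todorov, I. and Turowska, L. (2011). Closable multipliers. *Integral Equations Operator Theory* 69.

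## A Primer on the Factorization Norm

For a kernel $M$ on $S$, define
$$\gamma(M;S)=\inf\ \sup_x\|V(x)\|\ \sup_{x'}\|W(x')\|.$$
The infimum is over factorizations $M(x,x')=V(x)^*W(x')$, where $V(x)$ and $W(x')$ map $\mathcal Y$ into some Hilbert space. We omit $S$ when it is clear. For complex kernels we complexify $\mathcal Y$; taking real parts does not increase $\gamma$.

Direct sums and tensor products of factorizations give the following standard facts.

- The norm $\gamma$ is complete and dominates the supremum norm.
- If $m$ is a scalar kernel, then $\gamma(mM)\le\gamma(m)\gamma(M)$.
- If $K_\pm$ are non-negative, then $\gamma(K_+-K_-)\le\sup_x\|(K_++K_-)(x,x)\|$.
- If $D_k$ are positive operators with bounded sum, then
$$\gamma\Big(\sum_kD_k^{1/2}M_kD_k^{1/2}\Big)\le\Big\|\sum_kD_k\Big\|\,\sup_k\gamma(M_k).\tag{5}$$

A factorization of a Hermitian kernel gives the decomposition
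$$K_\pm(x,x')=\tfrac14\big(V(x)\pm W(x)\big)^*\big(V(x')\pm W(x')\big).\tag{6}$$

**Lemma A.1.** If $S_1\subset S_2\subset\cdots$ and a Hermitian kernel satisfies $\gamma(K;S_i)<\infty$ for every $i$, then it has an RKKS on $\bigcup_iS_i$.

*Proof.* Put $S_0=\emptyset$ and $E_i=S_i\setminus S_{i-1}$. The rectangles $E_i\times S_i$ and $S_{i-1}\times E_i$ partition the square of the union. Factor $K$ on each rectangle and extend the factors by zero. Rescale so that the factor on $S_i$, respectively $S_{i-1}$, has norm at most $2^{-i}$. Each point lies in exactly one $E_i$, so the direct sums of the factors are bounded operators at each point. Now apply (6). $\square$

**Lemma A.2.** Let $K$ be weakly continuous on a compact metric space, and let $S$ be a subset with $\gamma(K;S)<\infty$. Then $K$ has a bounded, weakly continuous factorization on $\overline S$ through a separable Hilbert space.

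*Proof.* Extend $V$ to $\overline S$ by taking weak operator cluster points along approximating sequences. Then extend $W$ in the same way. Each step preserves the bound and the identity $K=V^*W$.

Next, compose $V$ with the projection onto the closed span of the ranges of $W$. The function $x\mapsto\langle V(x)y,h\rangle$ is continuous when $h=W(x')y'$, and hence for every $h$ by boundedness. Then project $W$ onto the closed span of the ranges of the new $V$. Both factors are now weakly continuous, so their ranges span a separable space. $\square$

## B Proof of Theorem 3.1: Sufficiency

Replacing $x$ by $\sqrt\eta\,x$ multiplies $\tau_k$ by $\eta$ and leaves $A$ unchanged. We may therefore take $\eta=1$ here and in Appendix C.

Write $\Delta(x,x')=\|x-x'\|^2$. For $M,R>0$ and an integer $N\ge1$, let
$$B=\{x:\|x\|\le R,\ \ \|Q_nx\|^2\le M\tau_n\text{ for all }n\ge N\}.$$
All norms $\gamma$ in Lemma B.1 and Proposition B.2 are taken on $B$. Expanding the square gives $\gamma(\Delta)\le4R^2$, so $z\mapsto e^{-z\Delta}$ is entire in the norm $\gamma$. Put $\omega_k=k/t_k$. This sequence increases, and by (1) it grows at most polynomially.

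### B.1 Gaussians with complex width

**Lemma B.1.** There is $C_0=C_0(A)$ such that, if $\rho\ge C_0M$, then for all large $k$,
$$\gamma(e^{-z\Delta})\le e^{k(1-\cos\theta)/2}\qquad\text{whenever }z=|z|e^{i\theta},\ \ |\theta|\le\pi/2,\ \ |z|\le\omega_k.$$

*Proof.* Let $n$ be large, put $r^2=M\tau_n$, and suppose that $|z|\le n/r^2$. We first show that
$$\gamma(e^{-z\Delta})\le e^{C_1n(1-\cos\theta)}\tag{7}$$
for some $C_1=C_1(A)\ge1$.

*Case $|\theta|\le\pi/3$.* The kernel is the product of its factors on the first $n$ coordinates and on the tail. For $v=Q_nx$ and $v'=Q_nx'$,
$$e^{-z\|v-v'\|^2}=e^{-z\|v\|^2}e^{-z\|v'\|^2}\sum_j\frac{(2z)^j}{j!}\langle v^{\otimes j},v'^{\otimes j}\rangle .$$
This is a factorization by vectors of squared norm $\exp(2(|z|-\operatorname{Re}z)\|v\|^2)$, and likewise for $v'$. The tail therefore contributes at most $e^{2n(1-\cos\theta)}$.

In one variable, $e^{-zu^2}$ is the Fourier transform of $(4\pi z)^{-1/2}e^{-\xi^2/(4z)}$, whose $L^1$ norm is $(\cos\theta)^{-1/2}$. The first $n$ coordinates thus contribute at most $(\cos\theta)^{-n/2}\le e^{n(1-\cos\theta)}$.

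*Case $|\theta|>\pi/3$.* The kernel $e^{-(\operatorname{Re}z)\Delta}$ is non-negative with diagonal one. It therefore suffices to prove $\gamma(e^{-i\omega\Delta})\le e^{Cn}$ for real $|\omega|\le n/r^2$, with $C=C(A)$.

Put $\delta=r/\sqrt n$, and round the first $n$ coordinates of $x\in B$ toward zero to get $\delta q$ with $q\in\mathbb Z^n$. Then $\|x-\delta q\|^2\le2r^2$. We count the possible $q$.

The first $N$ entries take at most $(1+2R/\delta)^N$ values, which is polynomial in $n$. For $N\le i<n$, (1) gives $\sum_{j>i}q_j^2\le n(n/i)^A$. Let $w_j=((j-N)/n)^{A+1}$. Since $w_{i+1}-w_i\le(A+1)(i/n)^A/n$, summation by parts gives $\sum_{j>N}w_jq_j^2\le(A+1)n$. The number of choices for the remaining entries is therefore at most
$$e^{(A+1)n}\prod_{j=N+1}^n\sum_{q\in\mathbb Z}e^{-w_jq^2}\le e^{(A+1)n}\prod_{j=N+1}^n3w_j^{-1/2}\le\big(3e^{3(A+1)/2}\big)^n .$$

So for large $n$, the set $B$ splits into at most $e^{C'n}$ cells, with $C'=C'(A)$. On a pair of cells with centers $b,b'$, the kernel $e^{-i\omega\Delta}$ equals $e^{2i\omega\langle x-b,x'-b'\rangle}$ times a unimodular function of $x$ and one of $x'$. Its norm there is at most $e^{4|\omega|r^2}\le e^{4n}$. Summing over pairs of cells proves (7).

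Finally, take $n=\lfloor k/(2C_1)\rfloor$. For large $k$, (1) gives $n/(M\tau_n)\ge(4C_1)^{-A-1}k/(M\tau_k)$. This is at least $\omega_k$ if $C_0=(4C_1)^{A+1}$. $\square$

### B.2 Synthesis of the kernel

**Proposition B.2.** If $(G_\rho)$ holds with $\rho\ge C_0M$, then $\gamma(K;B)<\infty$.

*Proof.* Fix $T>4R^2$ and the operators $D_k$ of (2). Throughout, $k\ge k_0\ge2$, where $k_0$ is so large that $t_k<T$ and Lemma B.1 applies. By (2),
$$\Phi^{(k)}(s)=k!\,t_k^{-k}\,D_k^{1/2}J_k(s)D_k^{1/2}\qquad(t_k\le s\le T)\tag{8}$$
for self-adjoint contractions $J_k(s)$. Taking them to vanish on $\ker D_k$ makes them weakly continuous in $s$.

*Step 1: entire approximations.* Define
$$E_k(z)=(-z)^{-k}\int_{t_k}^Te^{zs}\Phi^{(k)}(s)\,ds,\qquad P_k(z)=e^{zT}\sum_{j<k}(-1)^j\Phi^{(j)}(T)z^{-j-1}.$$
Let $\Gamma_k^+$ and $\Gamma_k^-$ be the right and left halves of the positively oriented circle $|z|=\omega_k$. Put
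$$\Psi_k(t)=\frac1{2\pi i}\int_{\Gamma_k^+}e^{-zt}E_k(z)\,dz+\frac1{2\pi i}\oint_{|z|=\omega_k} e^{-zt}P_k(z)\,dz .$$
The second term is the Taylor polynomial of $\Phi$ at $T$ of degree $k-1$.

Extend $\Gamma_k^+$ along the imaginary axis to a contour from $-i\infty$ to $i\infty$. On that contour,
$$\frac1{2\pi i}\int e^{zv}z^{-k}\,dz=\frac{\max(v,0)^{k-1}}{(k-1)!}\qquad(v\in\mathbb R).$$
With the extended contour, the first term of $\Psi_k(t)$ would thus be the integral remainder in Taylor's formula, for $t_k\le t\le T$. By (8), the two added rays contribute $O(\omega_kk!\,k^{-k})$, which tends to zero. Hence $\Psi_k(t)\to\Phi(t)$ for $0<t\le T$.

*Step 2: increments.* Let $I_k$ consist of the two segments of the imaginary axis with $\omega_k\le|z|\le\omega_{k+1}$, oriented upward. Integration by parts gives
$$E_{k+1}-E_k=(-z)^{-k-1}\Big[\int_{t_{k+1}}^{t_k}e^{zs}\Phi^{(k+1)}(s)\,ds-e^{zt_k}\Phi^{(k)}(t_k)+e^{zT}\Phi^{(k)}(T)\Big].$$
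Also $P_{k+1}-P_k=-(-z)^{-k-1}e^{zT}\Phi^{(k)}(T)$. Deform $\Gamma_{k+1}^+$ into $\Gamma_k^+\cup I_k$. The terms at $T$ cancel on $\Gamma_k^+$, leaving
$$\begin{aligned}2\pi i\,(\Psi_{k+1}-\Psi_k)(t)={}&-\int_{\Gamma_k^+}(-z)^{-k-1}e^{z(t_k-t)}\Phi^{(k)}(t_k)\,dz\\&+\int_{\Gamma_k^+}(-z)^{-k-1}\int_{t_{k+1}}^{t_k}e^{z(s-t)}\Phi^{(k+1)}(s)\,ds\,dz\\&-\int_{\Gamma_k^-}(-z)^{-k-1}e^{z(T-t)}\Phi^{(k)}(T)\,dz\\&+\int_{I_k}e^{-zt}E_{k+1}(z)\,dz .\end{aligned}$$

*Step 3: estimates.* Substitute $t=\Delta$. By (8), each of the four terms has the form $D_j^{1/2}UD_j^{1/2}$ with $j\in\{k,k+1\}$ and some kernel $U$. We bound $\gamma(U)$ uniformly in $k$ using Lemma B.1.

For the first term, Stirling's formula gives
$$\gamma(U)\le\frac{k!}{k^k}\int_{-\pi/2}^{\pi/2}e^{k\cos\theta+k(1-\cos\theta)/2}\,d\theta=\frac{k!\,e^k}{k^k}\int_{-\pi/2}^{\pi/2}e^{-k(1-\cos\theta)/2}\,d\theta=O(1).$$

For the second term, the same bound is multiplied by
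$$(k+1)\,\frac{t_k-t_{k+1}}{t_{k+1}}\Big(\frac{t_k}{t_{k+1}}\Big)^k,$$
which is at most $Ae^A$ by (1).

For the third term, write $z=-\sigma+i\omega$ with $\sigma\ge0$. Since $\gamma(\Delta)\le T$,
$$\gamma(e^{z(T-\Delta)})\le e^{\sigma(\gamma(\Delta)-T)}\gamma(e^{-i\omega\Delta})\le e^{k/2}.$$
Hence $\gamma(U)\le\pi\,k!\,k^{-k}e^{k/2}$, which tends to zero.

For the fourth term,
$$\gamma(U)\le2T\omega_{k+1}(k+1)!\,(t_{k+1}\omega_k)^{-k-1}e^{(k+1)/2}.$$
By (1), $(t_{k+1}\omega_k)^{-k-1}\le e^Ak^{-k-1}$, so this also tends to zero.

By (5), the sum of all the increments has finite norm $\gamma$. So does $\Psi_{k_0}(\Delta)$, because $\Psi_{k_0}$ is entire. Their total equals $K$ off the diagonal. On the diagonal it differs from $K$ by a constant operator, and $\gamma(\mathbf 1_{x=x'})\le1$. $\square$

*Proof of Theorem 3.1(1).* Write $x_j=\sqrt{\lambda_j}\,g_j$ with independent standard Gaussians $g_j$. Almost surely, $\sum_{i\le j}g_i^2\le2j$ for all large $j$. Summation by parts then gives, for all large $n$,
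$$\|Q_nx\|^2\le2\sum_{j>n}j(\lambda_j-\lambda_{j+1})=2(n\lambda_{n+1}+\tau_n)\le2(1+A)\tau_n .$$
So the sets $B$ with $M=2(1+A)$ and $R=N=1,2,\dots$ increase to a set of full measure. If $\rho\ge2(1+A)C_0$, Proposition B.2 and Lemma A.1 give an RKKS on their union. $\square$

## C Proof of Theorem 3.1: Necessity

Suppose that $K$ has an RKKS on a set $S$ with $\mu(S)=1$, and fix $T$.

### C.1 Reduction to a product of spheres

**Lemma C.1.** If $\mu=\mu'*\mu''$ for probability measures $\mu',\mu''$, then $K$ has an RKKS on a set of full $\mu'$-measure.

*Proof.* By Fubini's theorem, $\mu'(S-v)=1$ for some $v$. The kernel is translation invariant. $\square$

We may thus lower the variances of the coordinates. Let block $0$ consist of coordinates $1$ and $2$, each with variance $\lambda_2$. For $l\ge2$, let block $l$ consist of the coordinates in $(2^l,2^{l+1}]$, each with variance $\lambda_{2^{l+1}}$. Set the remaining coordinates to zero. The block dimensions are $d_0=2$ and $d_l=2^l$.

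Let $r_l$ be twice the squared norm of block $l$. Almost surely, $r_l/(2^{l+1}\lambda_{2^{l+1}})\to1$. Given these norms, the blocks are independent and uniform on spheres. We can therefore fix a sequence $(r_l)$ with this limit and with $r_0\ge T$, such that $K$ has an RKKS on a subset of full uniform measure in the corresponding product of spheres $Z$.

The set $Z$ is compact. On it,
$$\|x-x'\|^2=\sum_lr_l(1-u_l),$$
where $u_l$ is the cosine of the angle between the $l$-th blocks.

Let $G_m^d$ be the Gegenbauer polynomial of degree $m$ for the sphere in $\mathbb R^d$, normalized by $G_m^d(1)=1$. It satisfies $|G_m^d|\le1$ on $[-1,1]$.

**Lemma C.2.** There are self-adjoint operators $C_{\mathbf m}$ and $\overline C_{\mathbf m}$, indexed by finitely supported sequences of degrees, such that $\pm C_{\mathbf m}\le\overline C_{\mathbf m}$, the sum $\sum_{\mathbf m}\overline C_{\mathbf m}$ is bounded, and
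$$\Phi\Big(\sum_lr_l(1-u_l)\Big)=\sum_{\mathbf m}C_{\mathbf m}\prod_lG_{m_l}^{d_l}(u_l)\tag{9}$$
holds weakly for all $u_l\in[-1,1]$.

*Proof.* The closures of the sets $\{x:\|(K_++K_-)(x,x)\|\le n\}$ increase to a subset of $Z$ of full measure. Choose one of them, $F$, whose complement has measure $\epsilon<1/3$. Lemma A.2 gives a bounded, weakly continuous factorization $V^*W$ on $F$.

Let $g$ be a Haar-random element of $\prod_lO(d_l)$, and put $p(x,x')=\Pr(gx\in F,\ gx'\in F)$. Since $K$ is invariant, the functions $g\mapsto\mathbf 1_F(gx)V(gx)$ and $g\mapsto\mathbf 1_F(gx')W(gx')$ give a bounded factorization of $pK$ on $Z$. Moreover,
$$1-p(x,x')=2\epsilon-\Pr(gx\notin F,\ gx'\notin F),$$
so $\gamma(1-p)\le3\epsilon<1$. Hence $K=pK\sum_{n\ge0}(1-p)^n$ has finite norm on all of $Z$.

Use Lemma A.2 to choose a bounded, weakly continuous factorization $V^*W$ on $Z$. Let $(Y_\alpha)$ be an orthonormal basis of $L^2(Z)$ consisting of finite products of spherical harmonics. Put $V_\alpha=\int Y_\alpha V$ and $W_\alpha=\int Y_\alpha W$. Summing over the $\alpha$ of multidegree $\mathbf m$, define
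$$C_{\mathbf m}=\sum_\alpha V_\alpha^*W_\alpha,\qquad \overline C_{\mathbf m}=\tfrac12\sum_\alpha(V_\alpha^*V_\alpha+W_\alpha^*W_\alpha).$$
Each $V_\alpha^*W_\alpha$ is self-adjoint because $K$ is Hermitian, so $\pm C_{\mathbf m}\le\overline C_{\mathbf m}$. Parseval's identity bounds $\sum\overline C_{\mathbf m}$.

For each $y$, the Funk–Hecke and addition formulas give (9) for the scalar kernel $\langle Ky,y\rangle$ in $L^2(Z\times Z)$. The series converges uniformly and both sides are continuous, so equality holds everywhere. $\square$

### C.2 Taylor coefficients of Gegenbauer polynomials

We use the three-term recurrence, the derivative formula and Laplace's integral for $G^d_m$ (Atkinson and Han, 2012, Chapter 2).

**Lemma C.3.** Let $0<h_0<1/2$. There is an integer $q\ge5$ such that the following hold whenever $k\ge1$, $d\ge2^qk$ and $h\in[h_0,1/2]$.

1. If $m\le d/16$, then the zeros $\xi_i$ of $G_m^d$ lie in $[-1/2,1/2]$, and
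$$G_m^d(1-h+h\zeta)=\prod_{i=1}^m(1-p_i+p_i\zeta),\qquad p_i=\frac h{1-\xi_i}\in[h_0/2,1].$$
2. If $m>d/16$, then $\displaystyle\sum_{i=0}^k\frac{h^i}{i!}\big|(G_m^d)^{(i)}(1-h)\big|\le2^{-k}$.

*Proof.* (1) The zeros are the eigenvalues of a Jacobi matrix with zero diagonal. Its squared off-diagonal entries are
$$\frac{n(n+d-3)}{(2n+d-2)(2n+d-4)}\le\frac nd\qquad(1\le n<m).$$
So the zeros have modulus at most $2\sqrt{m/d}\le1/2$. The product formula follows from $G_m^d(1)=1$.

(2) Laplace's integral is $G_m^d(u)=\mathbb E(u+i\sqrt{1-u^2}\,w)^m$, where $b=1-w^2$ has the law $\mathrm{Beta}(\frac{d-2}2,\frac12)$. Hence $|G_m^d(u)|\le\mathbb E\,e^{-m(1-u^2)b/2}$.

Let $v$ be an independent $\mathrm{Gamma}(\frac{d-1}2)$ variable, so that $bv$ is $\mathrm{Gamma}(\frac{d-2}2)$. By Jensen's inequality, replacing $b$ by $bv/\mathbb Ev$ can only increase the expectation. This gives
$$|G_m^d(u)|\le\Big(1+\frac{m(1-u^2)}{d-1}\Big)^{-(d-2)/2}.\tag{10}$$

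Put $s=m/d>1/16$. For $i\le k$ we have $m-i\ge m/2$ and $d+2i\le2d$. So (10) and Bernoulli's inequality give
$$|G_{m-i}^{d+2i}(1-h)|\le(1+h_0s/4)^{-d/4}\le(1+s)^{-h_0d/16}.$$
Now iterate the formula $(G_m^d)'=\frac{m(m+d-2)}{d-1}G_{m-1}^{d+2}$. Each factor that appears is at most $2d(1+s)^2$. Since $h\le1/2$ and $\sum_{i\le k}d^i/i!\le(ed/k)^k$, the sum in (2) is at most
$$\Big[\frac{ed}k\,(1+s)^{2-h_0d/(16k)}\Big]^k .$$
As $1+s>17/16$, the bracket is at most $1/2$ once $d/k$ exceeds a constant depending only on $h_0$. $\square$

### C.3 Summation over all scales

Take $h_0=2^{-3A-4}$ and the corresponding $q$. For $j\ge2$, put
$$R_j=\sum_{l\ge j}r_l,\qquad\psi_{\mathbf m,j}(u)=\prod_{l\ge j}G_{m_l}^{d_l}(u).$$
In (9), set $u_l=1$ for $2\le l<j$ and $u_l=1-h$ for $l\ge j$. For $0\le a\le T$, this gives
$$\Phi(a+hR_j)=\sum_{\mathbf m}C_{\mathbf m}\,G_{m_0}^2(1-a/r_0)\,\psi_{\mathbf m,j}(1-h).\tag{11}$$

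*Step 1: smoothness.* Suppose that $2^j\ge2^qk$. Lemma C.3 and the product rule give
$$\frac{h^i}{i!}\big|\psi_{\mathbf m,j}^{(i)}(1-h)\big|\le1\qquad(i\le k,\ h_0\le h\le1/2).$$
So (11) can be differentiated weakly $k$ times in $h$, term by term, with bounds uniform over unit vectors. Since $R_j\to0$, for every large $j$ any given $t\in(0,T]$ has the form $a+hR_j$ with $h_0<h<1/2$. Thus all weak derivatives of $\Phi$ exist and are locally bounded. By Taylor's formula, $\Phi$ is smooth in norm on $(0,T]$, and $T$ is arbitrary. This step works with any $h_0$ and does not use Assumption 2.2.

*Step 2: matching derivatives to blocks.* Monotonicity of the eigenvalues gives
$$\tau_{2^{j+1}}\le\sum_{l\ge j}2^{l+1}\lambda_{2^{l+1}}\le2\tau_{2^j}.$$
By (1), it follows that for large $j$,
$$2^{-A-1}\tau_{2^j}\le R_j\le4\tau_{2^j},\qquad R_{j+1}\ge2^{-2A-3}R_j.\tag{12}$$

Let $\rho\le2^{-(q+2)A-2}$. For large $i$ and $2^i\le k<2^{i+1}$, let $j(k)$ be the largest $j$ with $R_j\ge2t_{2^i}$. Put $h_k=t_k/R_{j(k)}$.

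By (1) and (12), the index $j=i+q+1$ satisfies $R_j\ge2t_{2^i}$, so $2^{j(k)}\ge2^qk$. Maximality of $j(k)$ gives
$$\frac12\ge h_k\ge2^{-A}\,\frac{R_{j(k)+1}}{2R_{j(k)}}\ge h_0 .$$
The function $j(k)$ is non-decreasing. On each dyadic range of $k$ it is constant, and $h_k$ decreases.

*Step 3: a uniform bound.* For these large $k$, put
$$s_k(\mathbf m)=\frac{h_k^k}{k!}\big|\psi_{\mathbf m,j(k)}^{(k)}(1-h_k)\big|.$$
We claim that
$$\sum_ks_k(\mathbf m)\le3+\log_2(8/h_0)\qquad\text{for every }\mathbf m.\tag{13}$$

If $m_l>d_l/16$ for some $l\ge j(k)$, then Lemma C.3 and the product rule give $s_k\le2^{-k}$.

Otherwise, Lemma C.3(1) gives $s_k=\Pr(N_k=k)$. Here $N_k$ is a sum of $n_k=\sum_{l\ge j(k)}m_l$ independent Bernoulli variables with parameters $h_k/(1-\xi_i)\ge h_0/2$. If $n_k<k$, then $s_k=0$. If $n_k\ge8k/h_0$, then
$$s_k\le2^k\,\mathbb E\,2^{-N_k}\le2^ke^{-h_0n_k/4}\le2^{-k}.$$

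Call the remaining indices *critical*; they satisfy $k\le n_k<8k/h_0$. The sequence $n_k$ is non-increasing, so any two critical indices $k<k'$ satisfy $k'\le n_{k'}\le n_k<8k/h_0$. The critical indices therefore meet at most $2+\log_2(8/h_0)$ dyadic ranges.

Within one such range the zeros $\xi_i$ are fixed. Take independent uniform variables $U_i$ on $[0,1]$ and realize
$$N_k=\sum_i\mathbf 1\{U_i\le h_k/(1-\xi_i)\}.$$
Then $N_k$ is non-increasing in $k$, so the events $\{N_k=k\}$ are disjoint. Each range thus contributes at most one. The non-critical indices contribute at most $\sum_{k\ge1}2^{-k}=1$, which proves (13).

*Step 4: conclusion.* For $t_k\le t\le T$, differentiate (11) $k$ times in $h$, with $j=j(k)$, at $h=h_k$ and $a=t-t_k$. This gives
$$\pm\frac{t_k^k}{k!}\Phi^{(k)}(t)\le D_k:=\sum_{\mathbf m}s_k(\mathbf m)\,\overline C_{\mathbf m}.$$
By (13) and Lemma C.2, $\sum_kD_k$ is bounded. For the finitely many omitted $k$, take $D_k$ to be a multiple of the identity. The bound on $\rho$ depends only on $A$, and $T$ was arbitrary. Hence $(G_\rho)$ holds. $\square$

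## D Proofs of the Remaining Results

**Corollary 3.1.1.** Lowering $\eta$ amounts to lowering the covariance, so Lemma C.1 shows that every scale below $\eta_*$ works. The comparison with $\rho_*$ and the implication $1\Rightarrow3$ follow from Theorem 3.1. For $3\Rightarrow2$, apply Proposition B.2 and Lemma A.1 to the sets $B_M$, whose union is $\mathcal X_\tau$. For $2\Rightarrow1$, note that $\mathcal X_\tau$ is invariant under dilations and has full measure by the end of Appendix B. $\square$

**Theorem 4.1.** Interchanging sums shows that $\sum\tau_k/k<\infty$ if and only if $\sum\lambda_j\log j<\infty$. The latter is equivalent to finite entropy. In one direction use $\lambda_j\le\tau_0/j$. In the other, treat the indices with $\lambda_j<j^{-2}$ separately.

Suppose that the sums converge. Choose positive $b_k\to\infty$ such that $a_k=b_k\tau_k/k$ is summable. Let $\varphi$ be the convolution of $\mathbf 1_{[-1,1]}$ with the uniform laws on all the intervals $[-a_k,a_k]$. It is even, nonzero and compactly supported. Placing one derivative on each of the first $k$ uniform laws gives
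$$|\varphi^{(k)}|\le\frac1{a_1\cdots a_k}\le\frac{k!}{\tau_k^k\,b_1\cdots b_k}.$$
Since $\sum_k\rho^k/(b_1\cdots b_k)<\infty$, condition $(G_\rho)$ holds for every $\rho$.

Now suppose that the sums diverge and that $K^\eta$ has an RKKS almost surely. Then some $(G_\rho)$ holds. On each compact subinterval of $(0,\infty)$, the function $f=\langle\Phi(\cdot)y,y\rangle$ therefore satisfies $|f^{(k)}|\le C\omega_k^k$. Here $\omega_k=k/t_k$ increases and $\sum1/\omega_k=\infty$. The Denjoy–Carleman theorem (Hörmander, 1983, Section 1.3) states that such a function vanishes identically if it vanishes to infinite order at one point. Compact support thus forces $\Phi=0$. $\square$

**Theorem 4.2.** Since $\tau_k\asymp k^{1-\beta}$, there are $c_1,c_2>0$ such that
$$(c_1\rho)^kk!^{-\beta}\le\frac{t_k^k}{k!}\le(c_2\rho)^kk!^{-\beta}.$$
So (3) implies $(G_\rho)$ whenever $c_2\rho H<1$. Conversely, $(G_\rho)$ gives the bound in (3) with $H=1/(c_1\rho)$ on every interval $[\delta,T]$ with $\delta>0$. On a small interval $[0,\delta]$, analyticity gives that bound for every $H$, because $\beta>1$. Thus $\rho_*\asymp1/H_*$, and Corollary 3.1.1 applies. $\square$

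**Corollary 5.1.** Suppose that $(G_\rho)$ holds for every $\rho$. Proposition B.2 and (6) write the scalar kernel on $B_M$ as $k_+-k_-$, with $k_\pm$ bounded and non-negative. Let $L_\pm$ be the positive and negative parts of $L$, and put $K_\pm=k_+L_\pm+k_-L_\mp$. Then $K=K_+-K_-$ and $K_++K_-=(k_++k_-)|L|$, which gives (4).

Conversely, (4) implies $\gamma(K;B_M)\le\kappa$. Lemma A.1 gives an RKKS on $\mathcal X_\tau$, and Corollary 3.1.1 applies. $\square$

**Table 1.** Profiles analytic on a neighborhood of $[0,\infty)$ have $H_*=0$, and non-smooth profiles have $H_*=\infty$.

For $\varphi_a$, put $v=1-t>0$. Cauchy's estimate on a disc of radius $c_av$, with $c_a$ small, gives
$$|\varphi_a^{(k)}(t)|\le k!\,(c_av)^{-k}e^{-v^{-a}/2}\le C_a^k\,k!^{1+1/a}.$$
So for $\beta=2$ we have $H_*=0$ when $a>1$, and $H_*<\infty$ when $a=1$.

Conversely, suppose that (3) holds with $\beta=2$. Taylor's formula at $t=1$ gives $e^{-v^{-a}}\le C(Hvk)^k$ for all $k$. Choosing $k=\lfloor1/(eHv)\rfloor$ yields
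$$v^{-a}\ge\frac1{eHv}-O(1)\qquad(v\to0).$$
This is impossible when $a<1$, and it forces $H\ge1/e$ when $a=1$. $\square$
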